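Claude

*Autonomous unpublished manuscript*

*Research Article*

# Tower Bounds on the Memory of the Nonmonotone Feasibility Test in Parallel Variable Distribution

The parallel variable distribution algorithm of Han, Feng, He, and Guo avoids a penalty function by comparing each new constraint violation with the largest of the last $M+1$ violations. It calls a restoration phase when this test fails. We ask how large $M$ must be for unit steps to pass the test, after $M+1$ free steps, from all starting points near a nondegenerate solution. On problems with $n$ variables, one convex quadratic constraint, and an objective of degree at most four, $M$ can need to be a tower of twos of height $\lfloor n/21\rfloor$. This holds, with suitable positive definite matrices, for the subproblems of Han et al. and of Sagastizábal and Solodov. It also holds for serial SQP with exact Hessians. Conversely, suppose that the unit-step iteration is locally contracting and that the active constraints are nonnegative at the iterates, as they are for the last two methods under convex constraints. Then a finite memory suffices if the data and the matrices are analytic. A tower of height $O(n)$ suffices if they are polynomials of bounded degree and the contraction factor is bounded away from one. Examples show that neither analyticity nor the sign condition can be dropped.

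## 1. Introduction

We study the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1}$$

whose variables and constraints are divided among $p$ processors:

$$x=(x_1,\dots,x_p)\in R^n,\qquad c(x)=\big(c_1(x_1),\dots,c_p(x_p)\big). \tag{2}$$

The violation at $x$ is $h(x)=\|c(x)^+\|$, with the Euclidean norm.

Parallel variable distribution (PVD) goes back to Ferris and Mangasarian [2] in 1994. In 2002, Sagastizábal and Solodov [3] gave a version for (1)–(2) based on sequential quadratic programming (SQP) and an exact penalty function. In 2013, Han et al. [1] replaced its subproblem by one that is always consistent. Following Su and Yu [4], they also replaced the penalty function by two nonmonotone tests in the style of Grippo et al. [5]. One test concerns $f$. The other is

$$h(x_{k+1})\le\beta\max_{0\le j\le M}h(x_{k-j}), \tag{3}$$

with fixed $\beta\in(0,1)$ and memory $M$. A point that fails (3) is sent to a restoration phase, which works on all the variables at once. Local behavior is not analyzed in [1]. One would like to improve its results by showing that a moderate memory makes restoration unnecessary near a solution.

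The rejection of good steps near a solution is known as the Maratos effect, and a short memory is a standard cure. Panier and Tits [6] showed that a fixed memory, independent of the problem, suffices for superlinear SQP steps when the test is applied to a penalty function. Penalty-free nonmonotone methods with fast local convergence were given by Ulbrich and Ulbrich [7] and by Shen et al. [8], but their tests also involve an optimality measure. We know of no earlier bound on the memory needed by the pure violation test (3).

We show that no moderate memory works in general, and we find the worst-case order of growth. Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*M$ be the least $j$ with $\operatorname{tow}(j)\ge M$. Theorem 8 gives locally convex, nondegenerate problems of degree at most four that need $M\ge\operatorname{tow}(\lfloor n/21\rfloor)$. This happens even when the steps converge quadratically. Theorem 11 gives the converse for locally contracting steps, along sequences on which the active constraints are nonnegative. A finite memory then suffices for analytic data, and a tower of height $O(n)$ suffices for polynomial data with a fixed degree and contraction factor.

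The upper bound turns the stabilization of a chain of ideals into an inequality, as is done with the Bautin ideal for differential equations (see [9]). Novikov and Yakovenko [10] bounded chains generated by derivations and by dimension-preserving polynomial maps, counting components one dimension at a time. Lemma 10 follows their strategy. Their hypothesis fails for SQP steps, which can collapse lines to points, and the published bounds for general maps that we know are of Ackermann type [11, 12]. We therefore prove the algebraic lemmas we need, using textbook facts [13] and a degree bound of Dubé [14].

Section 2 describes the steps. Section 3 proves the two bounds. Section 4 gives numerical values and examples with no sufficient memory, and Section 5 concludes.

## 2. SQP-Type Steps with the Nonmonotone Feasibility Test

Let $g_l$ be the $l$th block of $\nabla f(x)$, and let $H_l=H_l(x)$ be a symmetric matrix. We consider three rules for the step $d$. In the first two, $i$ runs over the constraints of block $l$.

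*Rule P* (the perturbed subproblem of [1]). Processor $l$ solves

$$\min_{d_l,z_l}\ z_l+\tfrac12d_l^TH_ld_l\quad\text{s.t.}\quad g_l^Td_l\le z_l,\quad c_i+\nabla c_i^Td_l\le z_l. \tag{4}$$

*Rule S* (the subproblem of [3]). Processor $l$ solves

$$\min_{d_l}\ g_l^Td_l+\tfrac12d_l^TH_ld_l\quad\text{s.t.}\quad c_i+\nabla c_i^Td_l\le0. \tag{5}$$

*Rule E* (serial SQP with exact Hessians). Solve (5) with all variables in one block, using the Hessian of the Lagrangian at the current point and multipliers. The multipliers of the subproblem become the new multipliers.

An *orbit* is a sequence generated by unit steps $x_{k+1}=x_k+d_k$. The algorithm of [1] follows an orbit of Rule P for as long as it neither backtracks nor restores.

*Remark 1.* In [1] the window in (3) may be shorter than $M+1$. A failure with the full window is also a failure with a shorter one. Our upper bounds concern (3) with the full window and make no claim about the test on $f$.

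## 3. The Bounds on the Memory

Fix a KKT point $x^*$. Let $a=(a_1,\dots,a_m)$, $m\ge1$, be the vector of constraints active at $x^*$.

*Assumptions*

(A1) The gradients $\nabla a_i(x^*)$ are linearly independent, their multipliers $\lambda_i^*$ are positive, and the second-order sufficient condition holds.

(A2) The functions $f$ and $c$ are real analytic near $x^*$. For Rules P and S, each $H_l(x)$ is analytic and $H_l(x^*)$ is positive definite.

(A3) The Jacobian of the unit-step map $T$ at its fixed point has spectral radius $\rho<1$.

*Remark 2.* The map $T$ is well defined. At $x^*$, problem (4) has the solution $(0,0)$. Its multipliers are $1/(1+\Lambda_l)$ and $\lambda_i^*/(1+\Lambda_l)$, where $\Lambda_l$ is the sum of the $\lambda_i^*$ in block $l$. The active rows $(g_l,-1)$ and $(\nabla a_i,-1)$ are independent, since $g_l=-\sum\lambda_i^*\nabla a_i$ and $1+\Lambda_l\ne0$. The quadratic term is positive definite on their null space.

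Hence the KKT system with this active set is nonsingular, and by continuity it gives the solution of (4) for all $x$ near $x^*$. The same argument applies to Rule S, and to Rule E, for which we take this local solution. Thus $T$ is analytic. It acts on $\xi=x$ for Rules P and S, and on $\xi=(x,\lambda_1,\dots,\lambda_m)$ for Rule E. We write $q\le2n$ for the dimension of $\xi$. For Rule E, $T$ is Newton's method on the KKT equations, so $\rho=0$.

*Definition 3.* A memory $M$ is *sufficient* if every orbit starting in some neighborhood of the fixed point satisfies (3) for all $k\ge M+1$. Let $M^*$ be the least sufficient memory, or $\infty$ if there is none. An orbit is *exterior* if $a(x_k)\ge0$ for all $k\ge1$. Define $M_{\rm ext}\le M^*$ in the same way, using only exterior orbits.

*Remark 4.* The first steps must be exempt, since otherwise no infeasible step from a feasible start could pass (3). For Rules S and E with convex constraints,
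$$a_i(x+d)\ge a_i(x)+\nabla a_i(x)^Td=0$$
near the solution. All nearby orbits are then exterior, and $M_{\rm ext}=M^*$.

We begin with the lower bound. Let $\Psi(X)$ be smooth, with $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)$ positive definite. Let $y$ be a subvector of $X$, and let $\sigma$ be a quadratic form. With one more variable $w$, consider

$$\min\ f=\Psi(X)-\tfrac14c\quad\text{s.t.}\quad c=\sigma(y)-w\le0. \tag{6}$$

The origin satisfies (A1) with multiplier $1/4$, and the corresponding Lagrangian is $\Psi$. Each coordinate of $X$ outside $y$ forms its own block, with $H_l=1$. The remaining block is $(y,w)$, with

$$H=\alpha\begin{pmatrix}I&0\\0&0\end{pmatrix}+\nabla c\,\nabla c^T,\qquad
\alpha=\begin{cases}1&\text{for Rule S},\\ \frac45-\frac{16}{25}\big(c+\|\nabla_y\Psi\|^2\big)&\text{for Rule P}.\end{cases} \tag{7}$$

Near the origin these matrices are bounded and uniformly positive definite, as [1] requires. A prime denotes the value after a unit step.

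**Lemma 5.** *Near the origin of (6), the steps are as follows.*

(i) *For Rule S, $X'=X-\nabla\Psi(X)$ and $c'=\sigma(y'-y)$.*

(ii) *For Rule E with multiplier $1/4$, $X'=X-\nabla^2\Psi(X)^{-1}\nabla\Psi(X)$ and $c'=\sigma(y'-y)$. The multiplier stays $1/4$.*

(iii) *For Rule P with $\sigma(y)=\|y\|^2$, $X'=X-\nabla\Psi(X)$ and $c'=(c+\|y'-y\|^2)/5$.*

*Proof.* Use $\tau=\nabla c^Td$ as a variable in place of $d_w$. Then

$$\nabla f^Td=\nabla\Psi^Td_X-\tau/4,\qquad c'=c+\tau+\sigma(d_y),$$

and the quadratic form of (7) is $\alpha\|d_y\|^2+\tau^2$.

For Rules S and E the subproblem separates in $d_X$ and $\tau$, with the single constraint $\tau\le-c$. The cost of $\tau$ is $-\tau/4+\tau^2/2$ for Rule S and $-\tau/4$ for Rule E. Thus $\tau=-c$ near the origin, which gives (i) and (ii).

For Rule P, the unconstrained blocks take the step $-g_l$. In the last block put

$$d_y=-\nabla_y\Psi,\qquad \tau=-\tfrac45\big(c+\|d_y\|^2\big),\qquad z=c+\tau.$$

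Both constraints of (4) hold with equality. With multipliers $\alpha$ and $1-\alpha$, the stationarity conditions are $\alpha(d_y+\nabla_y\Psi)=0$ and $\tau-\alpha/4+1-\alpha=0$. They hold because (7) gives $\alpha=\frac45(1+\tau)\in(0,1)$. This proves (iii). □

The next lemma shows that these steps can reproduce any homogeneous quadratic map $Q:R^s\to R^s$ exactly. For $X=(X^0,X^1,X^2)\in R^{3s}$, with superscripts modulo 3, and for $\varepsilon\in\{0,1\}$, set

$$\Psi(X)=\sum_{i=0}^2\Big(\tfrac12\|X^i\|^2+(X^{i+1})^TQ(X^i)+\tfrac\varepsilon4\|Q(X^i)\|^2\Big). \tag{8}$$

Note that $\nabla^2\Psi(0)=I$.

**Lemma 6.** *Let $X=(U,0,0)$ with $U$ small. If $\varepsilon=0$, then $X-\nabla\Psi(X)=(0,-Q(U),0)$. If $\varepsilon=1$, then $X-\nabla^2\Psi(X)^{-1}\nabla\Psi(X)=(0,Q(U),0)$. The same holds after a cyclic shift of the three groups.*

*Proof.* Let $A$ be the Jacobian of $Q$ at $U$, and let $\psi=\frac14\|Q\|^2$. Since $Q$ and its Jacobian vanish at zero,

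$$\nabla\Psi=\begin{pmatrix}U+\varepsilon\nabla\psi\\Q\\0\end{pmatrix},\qquad
\nabla^2\Psi=\begin{pmatrix}I+\varepsilon\nabla^2\psi&A^T&0\\A&I&0\\0&0&*\end{pmatrix},$$

where $Q$ and the derivatives of $\psi$ are evaluated at $U$. The first claim follows.

We have $A^TQ=2\nabla\psi$, and Euler's identity gives $AU=2Q$ and $\nabla^2\psi\,U=3\nabla\psi$. For $\varepsilon=1$, the Hessian therefore maps $(-U,Q,0)$ to $(-U-\nabla\psi,-Q,0)=-\nabla\Psi$. This is the second claim. □

A *clock of period $L$* is a sequence that equals 1 on one residue class modulo $L$ and 0 elsewhere. The times at which it equals 1 are its *ticks*. Define

$$L_0=2,\qquad L_{\ell+1}=L_\ell\,2^{L_\ell-1}. \tag{9}$$

Each $L_\ell$ is a power of two, and $L_\ell\ge\operatorname{tow}(\ell+1)$.

**Lemma 7.** *For each $\ell\ge0$ there is a polynomial map $\Pi$ of $R^{7\ell+1}$, of degree at most two and with coefficients in $\{0,\pm\frac12,\pm1,\pm2\}$, that has a periodic orbit in $[-1,1]^{7\ell+1}$ whose last coordinate is a clock of period $L_\ell$.*

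*Proof.* For $\ell=0$ use $b\leftarrow1-b$. Given a clock $b$ of period $L\ge2$, add seven variables with the simultaneous updates

$$\begin{aligned}
\kappa&\leftarrow\kappa,& \zeta_+&\leftarrow2\kappa\zeta-\zeta_-,\\
\zeta&\leftarrow\zeta+b(\zeta_+-\zeta),& \zeta_-&\leftarrow\zeta_-+b(\zeta-\zeta_-),\\
u&\leftarrow2u^2-1+b(\zeta-1),& v&\leftarrow\tfrac12v(1+u)+b(1-v),\\
\hat b&\leftarrow bv.
\end{aligned} \tag{10}$$

Let $W=2^{L-1}$ and $\theta=2\pi/W$. Let $\delta_j$ be 1 if $W$ divides $j$, and 0 otherwise. At the $j$th tick of $b$, consider the state

$$\kappa=\cos\theta,\quad \zeta=\cos j\theta,\quad\zeta_\pm=\cos(j\pm1)\theta,\quad u=1,\quad v=\delta_{j-1},\quad\hat b=0. \tag{11}$$

We show that $L$ updates lead to (11) with $j+1$ in place of $j$. The update at the tick gives

$$\zeta_-=\cos j\theta,\quad\zeta=\cos(j+1)\theta,\quad u=\cos j\theta,\quad v=1,\quad\hat b=\delta_{j-1}.$$

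The next $L-1\ge1$ updates have $b=0$. They keep $\zeta_-$ and $\zeta$, set $\zeta_+=\cos(j+2)\theta$ and $\hat b=0$, and double the angle of $u$ each time. At the next tick, therefore, $u=\cos Wj\theta=1$ and

$$v=\prod_{i=0}^{L-2}\frac{1+\cos(2^ij\theta)}2.$$

If $W$ divides $j$, every factor is 1. Otherwise $j$ is an odd multiple of $2^e$ for some $e\le L-2$. For $i=L-2-e$ the angle is then an odd multiple of $\pi$, and that factor vanishes. Hence $v=\delta_j$, as required.

The states (11) are periodic in $j$, and all values stay in $[-1,1]$. The variable $\hat b$ equals 1 exactly once in every $W$ periods of $b$, so it is a clock of period $LW$. □

**Theorem 8.** *For every $\ell\ge0$ and each of the Rules P, S, and E, there is a problem with $n=21\ell+7$ variables and $p=n-1$ blocks that has the following properties.*

(i) *It has one constraint, which is convex and quadratic. The objective is convex near $x^*$ and has degree three for Rules P and S and degree four for Rule E. The matrices $H_l(x)$ have polynomial entries of degree at most four.*

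(ii) *Assumptions (A1)–(A3) hold, with $\rho=1/5$ for Rule P and $\rho=0$ for Rules S and E.*

(iii) *For every $\beta$,*

$$M^*\ge M_{\rm ext}\ge3L_\ell-2\ge\operatorname{tow}(\ell+1). \tag{12}$$

*For Rules S and E and $M<3L_\ell-2$, there are quadratically convergent orbits, starting arbitrarily near the solution, on which (3) fails infinitely often.*

*Proof.* Write $L=L_\ell$. Take $\Pi$ and its periodic orbit $\{\eta_k\}$ from Lemma 7, indexed so that the clock ticks at $k\equiv-1\pmod L$. The map

$$Q(t,\eta)=\big(t^2,\ t^2\Pi(\eta/t)\big)$$

is a homogeneous quadratic map of $R^{7\ell+2}$. For small $t>0$, the vectors $U_k=t^{2^k}(1,\eta_k)$ satisfy $Q(\pm U_k)=U_{k+1}$.

Use (8) with $\varepsilon=0$ for Rules P and S, and with $\varepsilon=1$ for Rule E. In (6), let $y$ be the last coordinate of $X^0$ and let $\sigma(y)=y^2$. Then $f=\Psi-y^2/4+w/4$ is linear in $w$, and its Hessian in $X$ at the origin is at least $I/2$. This gives (i). Since $(X,c)$ are local coordinates, Lemma 5 and Remark 2 give (ii). For Rules S and E the Jacobian of $T$ is zero, so convergence is quadratic.

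Start from $X=(0,U_0,0)$ and $w=0$, with multiplier $1/4$ for Rule E. By Lemmas 5 and 6, the $k$th iterate has $\pm U_k$ in group $k+1$ modulo 3 and zeros in the other groups. Since 3 and $L$ are coprime,

$$y_k\ne0\iff k\equiv-1\pmod{3L}.$$

Lemma 5 now shows, for all three rules, that the orbit is exterior and that

$$h(x_1)=\dots=h(x_{3L-2})=0<h(x_{3L-1}). \tag{13}$$

If $M\le3L-3$, then (3) fails at $k=3L-2\ge M+1$. Letting $t\to0$ proves (12). For Rules S and E we have $h(x_k)=(y_k-y_{k-1})^2$, so the pattern (13) repeats with period $3L$. □

*Remark 9.* The examples have four further properties.

(a) The failure is a strict inequality, so it persists on an open set of starting points.

(b) For Rule P and small $t$, the line search of [1] accepts every unit step up to the failure. On these steps $f(x_k)=\frac12\|U_k\|^2$, $f(x_{k+1})=O(\|U_k\|^4)$, and $d_k^TH_kd_k=\|U_k\|^2+O(\|U_k\|^4)$. Hence $f$ decreases by at least $\mu d_k^TH_kd_k$ for any fixed $\mu<1/2$.

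(c) For Rules S and E, neither $X'$ nor $c'$ depends on $w$. With $M<3L_\ell-2$, a restoration that makes a small correction to $w$ is therefore called again in every period.

(d) For Rules S and E, the penalty function $\Phi=f+h$ satisfies $\Phi\ge(\|X\|^2+|c|)/4$ near the origin. Thus $\Phi(x_{k+1})=O(\|X_k\|^2)=O(\Phi(x_{k-1})^2)$. On the same orbits, comparing $\Phi$ with its last two values accepts the unit steps.

We turn to the upper bound. Information about zero sets is not enough here, because (3) compares violations that may be nonzero. We need membership in an ideal.

We use Dubé's theorem [14]. If an ideal in $v$ variables is generated in degrees at most $\delta$, then for any monomial order its reduced Gröbner basis has degrees at most $2(\delta^2/2+\delta)^{2^{v-1}}$.

**Lemma 10.** *Let $\mathcal R$ be the ring of real polynomials in $\nu$ variables. Let $\varphi:\mathcal R\to\mathcal R$ be composition with a polynomial map of degree at most $D$, where $D\ge2$, and let $a_1,\dots,a_m\in\mathcal R$ have degree at most $D$. Put*

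$$I_k=(\varphi^ja_i:\ 0\le j\le k,\ 1\le i\le m).$$

*Define $B=2D^{\nu4^{\nu+1}}$, $B_0=1$, and $B_{j+1}=B^{B_j}$. Then there is $K\le2B_{\nu+1}$ such that $I_k=I_K$ for all $k\ge K$.*

*Proof.* Introduce the ideals $G_N=\{g:\varphi^Ng\in I_{2N}\}$. Then $G_0=I_0$, and $\varphi(I_k)\subset I_{k+1}$ gives

$$G_N\cup\varphi(G_N)\cup\varphi^{-1}(G_N)\subset G_{N+1}. \tag{14}$$

For an ideal $G$, let $\dim G$ be the Krull dimension of $\mathcal R/G$, with the value $-1$ for the unit ideal. For $0\le e\le\nu+1$, set

$$G^{[e]}=\{g:\dim(G:g)<e\}.$$

This is the intersection of the primary components of $G$ of dimension at least $e$. The operation is monotone and idempotent, with $G^{[0]}=G$ and $G^{[\nu+1]}=\mathcal R$.

*Step 1.* We claim that if $G_{N+1}\subset J:=G_N^{[e]}$, then $J$ contains every $I_k$ and every $G_k$.

Let $\tilde J=\varphi^{-1}(J)$. By (14), $G_N\subset\tilde J$. Take $g\in\tilde J$ and put $\mathfrak b=(G_N:\varphi g)$, so that $\dim\mathfrak b<e$. The algebra $\mathcal R/\varphi^{-1}(\mathfrak b)$ embeds in $\mathcal R/\mathfrak b$, so $\dim\varphi^{-1}(\mathfrak b)<e$. Moreover,

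$$g\,\varphi^{-1}(\mathfrak b)\subset\varphi^{-1}(G_N)\subset G_{N+1}\subset J.$$

Hence $g\in J^{[e]}=J$. We have shown $G_N\subset\tilde J\subset J$, and so $\tilde J^{[e]}=J$.

It follows that every associated prime of $J$ is associated to $\tilde J$. On the other hand, preimages of primary ideals are primary, so $\tilde J$ has no more associated primes than $J$. The two sets of primes therefore coincide, and all have dimension at least $e$. Thus $\tilde J=\tilde J^{[e]}=J$.

Now $\varphi^{-1}(J)=J\supset I_0$. This gives $I_k\subset J$ for all $k$, and then $G_k\subset\varphi^{-k}(J)=J$, as claimed.

*Step 2.* Put $N_{\nu+1}=0$. For $e=\nu,\dots,0$, let $N_e$ be the least $N\ge N_{e+1}$ with $G_{N+1}\subset G_N^{[e]}$. It exists because $\mathcal R$ is Noetherian.

Fix $e$ and write $N=N_{e+1}$, $G=G_N$, and $J=G^{[e+1]}$. By Step 1, all $G_k$ lie in $J$. Choose a graded monomial order, and suppose that the initial ideal $\operatorname{in}(G)$ is generated in degrees at most $\Delta$. We show that

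$$N_e-N\le(\Delta+1)^\nu. \tag{15}$$

Let $\chi(t)$ be the dimension of the vector space $J_{\le t}/G_{\le t}$, where the subscript bounds the degree. For each $k$ with $N\le k<N_e$, some $g\in G_{k+1}$ has $\dim(G_k:g)\ge e$. Some $e$ of the variables are then algebraically independent modulo $(G_k:g)$. The products of $g$ with the monomials in these variables are linearly independent modulo $G_k$. Summing over $k$ gives

$$\chi(t)\ge\big(N_e-N-o(1)\big)\,t^e/e!\qquad(t\to\infty). \tag{16}$$

Next let $\{g_i\}$ be a Gröbner basis of $J$. Each element of $J_{\le t}$ has the form $\sum u_ig_i$ with $\deg u_i\le t$. Since $\dim(G:g_i)\le e$, it follows that $\chi(t)=O(t^e)$.

The number $\chi(t)$ also counts the monomials of degree at most $t$ in $\operatorname{in}(J)\setminus\operatorname{in}(G)$. Raising an exponent that is already at least $\Delta$ keeps a monomial in this set. No monomial in the set can therefore have $e+1$ such exponents, since $\chi$ would then grow at least like $t^{e+1}$. Sorting the monomials by their exponents truncated at $\Delta$ gives

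$$\chi(t)\le(\Delta+1)^\nu\binom{t+e}{e}.$$

Together with (16), this proves (15).

*Step 3.* The ideal $G_N$, written in new variables $y$, is obtained by eliminating $x$ from $I_{2N}+(y_i-\varphi^Nx_i)_{i\le\nu}$. The latter ideal has $2\nu$ variables and is generated in degrees at most $\delta=D^{2N+1}$. Apply Dubé's theorem with an elimination order that is graded on $y$. It allows $\Delta=2\delta^{4^\nu}$, so

$$(\Delta+1)^\nu\le\delta^{2\nu4^\nu}\le(B/2)^{N+1}.$$

By (15), $N_e+1\le B^{N_{e+1}+1}$. Hence $N_0<B_{\nu+1}$.

Finally, Step 1 with $e=0$ shows that $G_{N_0}$ contains every $\varphi^ka_i$. This means that $\varphi^{N_0+k}a_i\in I_{2N_0}$ for all $k\ge0$. Take $K=2N_0$. □

**Theorem 11.** *Under (A1)–(A3), $M_{\rm ext}$ is finite for each of the Rules P, S, and E. Suppose in addition that $f$, $c$, and the entries of the $H_l$ are polynomials of degree at most $D_0$, and that $\rho\le\bar\rho<1$. Then*

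$$\log^*M_{\rm ext}\le q+\log^*(nD_0)+C, \tag{17}$$

*where $C$ depends only on $\beta$ and $\bar\rho$. For Rules S and E with convex constraints, the same conclusions hold for $M^*$.*

*Proof.* Move the fixed point to the origin. Let $\mathcal O$ be the Noetherian local ring of real analytic germs there, with maximal ideal $\mathfrak m$. Put $\varphi g=g\circ T$, and define ideals $I_k\subset\mathfrak m$ as in Lemma 10. They stabilize at some $I=I_K$, and $\varphi(I)\subset I$. Thus $\varphi$ acts linearly on $V=I/\mathfrak mI$, a real vector space of dimension at most $r=m(K+1)$.

By the Artin–Rees lemma, $I\cap\mathfrak m^e\subset\mathfrak mI$ for some $e$. Hence $V$ is a quotient of $I/(I\cap\mathfrak m^e)$, which is a $\varphi$-invariant subspace of $\mathfrak m/\mathfrak m^e$. On $\mathfrak m^j/\mathfrak m^{j+1}$, the eigenvalues of $\varphi$ are products of $j$ eigenvalues of the Jacobian of $T$. All eigenvalues of $\varphi$ on $V$ therefore have modulus at most $\rho$.

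Let $s$ be the least positive integer with $(1+\rho^s)^r<1+\beta$. Multiply the characteristic polynomial of $\varphi^s$ on $V$ by a power of its variable so that it has degree $r$, and write it as $z^r-\sum_{j<r}\gamma_jz^j$. Then

$$\sum_{j<r}|\gamma_j|\le(1+\rho^s)^r-1<\beta.$$

By the Cayley–Hamilton theorem, each component of $a\circ T^{rs}-\sum_{j<r}\gamma_j\,a\circ T^{js}$ lies in $\mathfrak mI_K$. Since $K<rs$,

$$\|a(T^{rs}\xi)\|\le\Big(\sum_{j<r}|\gamma_j|+O(\|\xi\|)\Big)\max_{0\le j<rs}\|a(T^j\xi)\|. \tag{18}$$

The factor in parentheses is below $\beta$ for small $\xi$. By (A3), orbits that start close enough to the origin stay in this region, and the inactive constraints stay negative along them. On exterior orbits, $h(x_k)=\|a(x_k)\|$ for $k\ge1$. Applying (18) with $M=rs-1$ and $\xi=\xi_{k-M}$ gives (3) for $k\ge M+1$. Since $s\le C_1r$ with $C_1=C_1(\beta,\bar\rho)$,

$$M_{\rm ext}<rs\le C_1n^2(K+1)^2. \tag{19}$$

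It remains to bound $K$ for polynomial data. The linear systems of Remark 2 have total order at most $4n$. By Cramer's rule, $T=T_1/T_0$, where $T_0$ is scalar, $T_0(0)\ne0$, and both have degree at most $D=4nD_0+1$. Define polynomials in $\nu=q+1$ variables by

$$\hat T(\xi,t)=\big(t^DT_1(\xi/t),\ t^DT_0(\xi/t)\big),\qquad\hat a(\xi,t)=t^Da(\xi/t).$$

By induction, $\hat T^j(\xi,1)=\omega_j(\xi)\,(T^j\xi,1)$, where $\omega_j$ is a unit of $\mathcal O$. Hence $\hat a(\hat T^j(\xi,1))=\omega_j^D\,a(T^j\xi)$. Applying Lemma 10 to $\hat T$ and $\hat a$, and then setting $t=1$, shows that we may take $K\le2B_{q+2}$.

The numbers $Y_j=2B_j\log_2B$ satisfy $Y_0\le B$ and $Y_{j+1}\le2^{Y_j}$. Thus $\log^*B_j\le j+\log^*B$. Also $\log^*B\le\log^*(nD_0)+O(1)$, so (19) gives (17). The last assertion follows from Remark 4. □

**Corollary 12.** *Fix $\beta$ and one of the three rules. Let $\mathcal M(n)$ be the largest value of $M_{\rm ext}$ over problems in $n\ge7$ variables that satisfy (A1)–(A3) with $\rho\le1/5$, and whose data and matrices are polynomials of degree at most four. Then*

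$$\lfloor n/21\rfloor\le\log^*\mathcal M(n)\le2n+\log^*n+O(1).$$

*Proof.* The upper bound is (17). For the lower bound, use Theorem 8 with $\ell=\lfloor(n-7)/21\rfloor$, and add half the square of each unused variable to $\Psi$. □

## 4. Numerical Values and Examples

Table 1 evaluates (9) and (12). For comparison, the experiments in [1] use up to 192 variables.

Table 1: Lower bounds on the sufficient memory.

| $\ell$ | $n$ | $p$ | $L_\ell$ | Lower bound $3L_\ell-2$ |
|---|---|---|---|---|
| 1 | 28 | 27 | $4$ | $10$ |
| 2 | 49 | 48 | $32$ | $94$ |
| 3 | 70 | 69 | $2^{36}$ | more than $2\cdot10^{11}$ |
| 4 | 91 | 90 | $2^{2^{36}+35}$ | more than $10^{2\cdot10^{10}}$ |

The following examples show that Theorem 11 needs both the restriction to exterior orbits and analyticity. All have the form (6), with the matrices (7).

*Example 13* (Rule P on a convex problem). Take $\Psi=y^2/4$ and $\sigma=y^2$. The problem is to minimize $w/4$ subject to $y^2\le w$. Lemma 5 gives $y'=y/2$ and $w'=w/5$, so (A1)–(A3) hold. From $y_0\ne0$ and $w_0=(5/4)^{M+1}y_0^2$ we obtain

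$$c(x_k)=4^{-k}y_0^2\big(1-(5/4)^{M+1-k}\big).$$

The iterates $x_0,\dots,x_{M+1}$ are feasible, and $x_{M+2}$ is not. Since $y_0$ may be arbitrarily small, $M^*=\infty$.

*Example 14* (Rule S with a nonconvex constraint). Identify $X=y\in R^2$ with a complex number, and take

$$\Psi=\tfrac12|y|^2-\tfrac13\operatorname{Re}y^3,\qquad\sigma=\operatorname{Re}y^2.$$

Then (A1)–(A3) hold and $y'=\bar y^{\,2}$. With $\theta_k=\arg y_k$, we have $\theta_{k+1}=-2\theta_k$ modulo $2\pi$, and

$$c(x_{k+1})=|y_k|^2\big(\cos2\theta_k+O(|y_k|)\big).$$

The map $\theta\mapsto-2\theta$ is ergodic for Lebesgue measure, so almost every angle has a dense orbit. Visits near the fixed angle $2\pi/3$ give arbitrarily long runs of feasible iterates. Visits near $0$ give infinitely many infeasible iterates. Hence, from almost every starting point near the solution, (3) fails infinitely often for every $M$.

*Example 15* (Rule S with locally convex $C^\infty$ data). Let $t_k=4^{-2^k}$. Let $\omega$ be smooth, supported in $[1/2,3/2]$, and equal to 1 near 1. The terms of

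$$\psi(t)=\sum_{j\ge1}e^{-1/t_{j^2}}\,\omega(t/t_{j^2})$$

have disjoint supports, and $\psi$ is smooth with all derivatives zero at the origin. Take $X=(t,y)$, $\sigma=y^2$, and

$$\Psi=\tfrac12t^2-\tfrac13t^3+\tfrac12y^2-y\psi(t).$$

The problem is convex near its solution, satisfies (A1), and has $\rho=0$. The step sends $(t,y)$ to $(t^2+y\,d\psi/dt,\ \psi(t))$, and $d\psi/dt$ vanishes at every $t_k$. There is thus an exterior orbit along a tail of $\{t_k\}$ on which $y_{k+1}\ne0$ exactly when $k$ is a square. The violations $(y_{k+1}-y_k)^2$ have arbitrarily long runs of zeros, each followed by a positive value. Therefore $M_{\rm ext}=\infty$.

## 5. Conclusion

No memory of practical size guarantees that unit steps pass the feasibility test of [1] near a nondegenerate solution. For the subproblem of [1], no memory suffices even on a convex problem in two variables. Returning to the subproblem of [3], or using exact Hessians, makes the memory finite when the data are analytic, the constraints are convex, and the iteration is locally contracting. For data of degree four and contraction factor at most $1/5$, its worst case is a tower of height $\Theta(n)$. A useful general guarantee therefore needs a different test, such as the penalty test of [6] or the tests with optimality measures in [7, 8].

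The tower bound is a worst case over starting points, and our upper bound does not cover quasi-Newton matrices that depend on the whole history. The constant in the height of the tower remains open, as does the memory needed from almost every starting point under convex constraints.

## References

[1] C. Han, T. Feng, G. He, and T. Guo, "Parallel variable distribution algorithm for constrained optimization with nonmonotone technique," *Journal of Applied Mathematics*, vol. 2013, Article ID 295147, 2013.

[2] M. C. Ferris and O. L. Mangasarian, "Parallel variable distribution," *SIAM Journal on Optimization*, vol. 4, no. 4, pp. 815–832, 1994.

[3] C. A. Sagastizábal and M. V. Solodov, "Parallel variable distribution for constrained optimization," *Computational Optimization and Applications*, vol. 22, no. 1, pp. 111–131, 2002.

[4] K. Su and Z. Yu, "A modified SQP method with nonmonotone technique and its global convergence," *Computers & Mathematics with Applications*, vol. 57, no. 2, pp. 240–247, 2009.

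[5] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, no. 4, pp. 707–716, 1986.

[6] E. R. Panier and A. L. Tits, "Avoiding the Maratos effect by means of a nonmonotone line search. I. General constrained problems," *SIAM Journal on Numerical Analysis*, vol. 28, no. 4, pp. 1183–1195, 1991.

[7] M. Ulbrich and S. Ulbrich, "Non-monotone trust region methods for nonlinear equality constrained optimization without a penalty function," *Mathematical Programming*, vol. 95, no. 1, pp. 103–135, 2003.

[8] C. Shen, S. Leyffer, and R. Fletcher, "A nonmonotone filter method for nonlinear optimization," *Computational Optimization and Applications*, vol. 52, no. 3, pp. 583–607, 2012.

[9] S. Yakovenko, "Quantitative theory of ordinary differential equations and tangential Hilbert 16th problem," arXiv:math/0104140, 2001.

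[10] D. Novikov and S. Yakovenko, "Trajectories of polynomial vector fields and ascending chains of polynomial ideals," *Annales de l'Institut Fourier*, vol. 49, no. 2, pp. 563–609, 1999.

[11] M. Benedikt, T. Duff, A. Sharad, and J. Worrell, "Polynomial automata: zeroness and applications," in *Proceedings of the 32nd Annual ACM/IEEE Symposium on Logic in Computer Science*, 2017.

[12] L. Clemente, M. Donten-Bury, F. Mazowiecki, and M. Pilipczuk, "On rational recursive sequences," arXiv:2210.01635, 2022.

[13] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, NY, USA, 1995.

[14] T. W. Dubé, "The structure of polynomial ideals and Gröbner bases," *SIAM Journal on Computing*, vol. 19, no. 4, pp. 750–773, 1990.
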